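# Convergence of Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent via an Averaging Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Yao, Zhu and Chen introduced the Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent (WDHA) algorithm for optimal transport barycenters and bounded its average squared Wasserstein gradient by $O(1/T)$. We give a short proof of this bound. We attach an energy to each fixed dual potential and show that one iteration brings it below an average of two current energies, so the largest energy decreases. The proof needs no stability estimate for the dual maximizer, no smoothness of the barycenter functional, and no comparison between the $\dot{\mathbb H}^{-1}$ and Wasserstein distances. It permits larger step sizes and divides the initialization term by four. The original proof tacitly assumes that the gradients of the potentials map the domain onto itself. We state this condition and show that the theorem is false without it.

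## 1. Introduction

The Wasserstein barycenter (Agueh & Carlier, 2011) averages probability measures by minimizing their mean squared transport distance to a common measure. Gradient descent on this objective solves $n$ transport problems in every iteration. The WDHA algorithm of Kim et al. (2025) replaces each of them by one projected step of the Sobolev gradient ascent of Jacobs & Léger (2020). The main result of that paper, Theorem 3.6, gives an explicit $O(1/T)$ rate of convergence to stationarity.

To our knowledge, the original proof is the only one available. Later guarantees concern other algorithms, such as unconstrained dual ascent (Kim et al., 2026) and primal mirror descent (Xu et al., 2026). The original proof adapts the Euclidean analysis of Lin et al. (2020), in which the dual iterate chases a moving maximizer. Much of the work goes into bounding how far that maximizer moves.

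In this paper, we compare the dual iterate with a *fixed* potential, and maximize over that potential only at the end. The motion of the maximizer then never has to be estimated.

**Contributions.**

- We derive the convergence theorem from a single one-step inequality, (8) below. Its descent half uses only that a convex function lies above its tangent planes.
- We obtain a wider range of step sizes and a smaller constant.
- We identify a boundary condition used without mention in the original proof, and give counterexamples to the theorem when it is omitted.

As in the original theorem, the densities of the iterates are assumed bounded. The faster variant of WDHA that replaces the projection by a double conjugate is not covered.

**Notations.** The set $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. We identify a measure with its density, and write $x\cdot y$ and $|x|$ for the Euclidean product and norm. The space $\dot{\mathbb H}^1$ is $H^1(\Omega)$ modulo constants. For tuples $\varphi,\psi\in(\dot{\mathbb H}^1)^n$, put

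$$
\langle\varphi,\psi\rangle=\frac1n\sum_{i=1}^n\int_\Omega\nabla\varphi_i\cdot\nabla\psi_i\,dx,\qquad
\|\varphi\|^2=\langle\varphi,\varphi\rangle,\qquad
\bar\varphi=\frac1n\sum_{i=1}^n\varphi_i .
$$

## 2. Preliminary

### 2.1. Potentials and the Kantorovich Dual

Fix $0<\alpha\le\beta<\infty$. Let $\mathbb F_{\alpha,\beta}\subset\dot{\mathbb H}^1$ be the closed convex set of $\alpha$-strongly convex, $\beta$-smooth functions on $\Omega$. For $f\in\mathbb F_{\alpha,\beta}$, let $f^*(y)=\max_{x\in\Omega}\{x\cdot y-f(x)\}$.

We use the following textbook facts. The map $\nabla f$ is injective and $\beta$-Lipschitz, with $\alpha I\preceq D^2f\preceq\beta I$ almost everywhere. The conjugate $f^*$ is $1/\alpha$-smooth on $\mathbb R^d$, and $\nabla f^*(y)$ is the maximizing $x$ (Rockafellar & Wets, 1998, Propositions 11.3 and 12.60). In particular, $\nabla f^*\circ\nabla f=\mathrm{id}$ on $\Omega$.

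Call $f$ **onto** if $\nabla f(\Omega)=\Omega$, and call a tuple onto if all its components are. In that case $\nabla f$ and $\nabla f^*$ are mutually inverse Lipschitz maps of $\Omega$. The chain rule gives $D^2f^*\succeq I/\beta$ almost everywhere in $\Omega$, so $f^*$ is $1/\beta$-strongly convex on $\Omega$.

Throughout, $\mu_1,\dots,\mu_n$ are probability densities on $\Omega$ with $0<a\le\mu_i\le b<\infty$, and

$$
A=a\alpha^d/\beta\ \le\ B=b\beta^d/\alpha .
$$

Let $\mathbb K\subseteq\mathbb F_{\alpha,\beta}$ be nonempty, closed and convex. Define

$$
\mathcal J(\nu,\varphi)=\int_\Omega\Big(\frac{|x|^2}2-\bar\varphi\Big)d\nu+\frac1n\sum_{i=1}^n\int_\Omega\Big(\frac{|y|^2}2-\varphi_i^*\Big)d\mu_i,
\qquad
\mathcal F(\nu)=\sup_{\varphi\in\mathbb K^n}\mathcal J(\nu,\varphi).
$$

The functional $\mathcal J$ is affine in $\nu$ and concave in $\varphi$. Kim et al. (2025) take $\mathbb K=\mathbb F_{\alpha,\beta}$, and then $\mathcal F$ is their $\mathcal F_{\alpha,\beta}$.

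### 2.2. $\dot{\mathbb H}^1$ Gradient

The ascent direction $\boldsymbol\nabla\mathcal J(\nu,\varphi)$ has components $(-\Delta)^{-1}\big((\nabla\varphi_i^*)_\#\mu_i-\nu\big)$, with Neumann boundary conditions. In weak form,

$$
\langle\boldsymbol\nabla\mathcal J(\nu,\varphi),h\rangle=\frac1n\sum_{i=1}^n\Big(\int_\Omega h_i\circ\nabla\varphi_i^*\,d\mu_i-\int_\Omega h_i\,d\nu\Big). \tag{1}
$$

### 2.3. Wasserstein Gradient

As in Kim et al. (2025), the Wasserstein gradient $\nabla_W$ of a functional is the spatial gradient of its first variation, taken along segments between bounded densities. For $\mathcal J(\cdot,\varphi)$ it is the vector field $v_\varphi=\mathrm{id}-\nabla\bar\varphi$. Jensen's inequality gives

$$
\int_\Omega|v_\varphi-v_\psi|^2\,d\nu\le\|\nu\|_\infty\,\|\varphi-\psi\|^2. \tag{2}
$$

## 3. Descent-Ascent for the Barycenter Problem

We first recall the Euclidean arguments and the existing analysis of WDHA. We then describe our approach and state the results, which are proved in Appendix A.

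### 3.1. Descent-Ascent in Euclidean Space

Suppose $f(x,y)$ is strongly concave in $y$, with maximum $\Phi(x)$ attained at $y^*(x)$. Lin et al. (2020) show that $y^*$ is Lipschitz, deduce that $\Phi$ is smooth, and solve a recursion for $|y^t-y^*(x^t)|^2$. Lyapunov versions of this argument add to $\Phi$ a multiple of the squared distance (Chen et al., 2021) or of the gap $\Phi-f$ (Yang et al., 2022). They still pass through the smoothness of $\Phi$.

When $f$ is merely concave in $y$, Lin et al. (2020) and Boţ & Böhm (2020) hold a comparison point fixed over a block of iterations, and obtain slower rates. Our use of a fixed potential is related to that device.

### 3.2. Existing Analysis of WDHA

Let $\mathcal P$ be the componentwise $\dot{\mathbb H}^1$ projection onto $\mathbb K^n$. Starting from $\nu^1$ and $\varphi^1\in\mathbb K^n$, with step sizes $\eta,\tau>0$, WDHA iterates

$$
\varphi^{t+1}=\mathcal P\big(\varphi^t+\eta\,\boldsymbol\nabla\mathcal J(\nu^t,\varphi^t)\big),\qquad
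\nu^{t+1}=(\mathrm{id}-\tau v_{\varphi^t})_\#\nu^t. \tag{3}
$$

This is the update analyzed by Kim et al. (2025); see their Lemma B.2. Their pseudocode carries an extra factor $1/n$ in the ascent direction, which corresponds to replacing $\eta$ by $\eta/n$ throughout.

Their proof begins with curvature bounds for $\mathcal J(\nu,\cdot)$ and a formula for $\nabla_W\mathcal F$. We also need these two facts, and prove them below. It then takes five further steps:

1. The maximizer is Lipschitz in $\nu$ for the $\dot{\mathbb H}^{-1}$ norm.
2. That norm is bounded by the Wasserstein distance, using an external theorem.
3. The functional $\mathcal F$ is smooth in Wasserstein space.
4. The distance from the dual iterate to the moving maximizer satisfies a perturbed contraction.
5. This recursion is unrolled and the resulting double sum is estimated.

The proof of the curvature bounds (their Lemma 3.1) uses two properties of every potential $f$. The first is $\nabla f\circ\nabla f^*=\mathrm{id}$ on $\Omega$, which says $\nabla f(\Omega)\supseteq\Omega$. The second is $\mu_i\circ\nabla f\ge a$ on $\Omega$, which says $\nabla f(\Omega)\subseteq\Omega$. All potentials are thus treated as onto. We need this only for those that occur in the run:

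> **(S)** For $t\le T+1$, the iterate $\varphi^t$ is onto, and $\mathcal J(\nu^t,\cdot)$ has a maximizer $u^t\in\mathbb K^n$ that is onto.

### 3.3. Our Approach: One Energy per Potential

For a fixed tuple $\psi$, define

$$
E_t(\psi)=\mathcal J(\nu^t,\psi)+\lambda\|\psi-\varphi^t\|^2,\qquad \lambda=\frac{\tau V}{2A\eta}, \tag{4}
$$

where $V$ bounds the densities $\nu^t$. The descent step changes only the first term and the ascent step only the second, so the two steps can be estimated separately. Adding the estimates shows that $\max_\psi E_t(\psi)$ decreases, where $\psi$ ranges over $u^1,\dots,u^{T+1}$. This replaces steps 1–5.

### 3.4. Convergence Analysis

The first lemma is Lemma 3.1 of Kim et al. (2025) with its hypothesis made explicit, and our proof condenses theirs. Similar estimates appear in Jacobs & Léger (2020) and Hütter & Rigollet (2021). In both lemmas, $\nu$ is a bounded probability density on $\Omega$.

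**Lemma 3.1 (Curvature).** *Let $\varphi,\psi\in\mathbb K^n$ with $\varphi$ onto, and set*

$$
D(\psi,\varphi)=\mathcal J(\nu,\varphi)+\langle\boldsymbol\nabla\mathcal J(\nu,\varphi),\psi-\varphi\rangle-\mathcal J(\nu,\psi).
$$

*Then $D(\psi,\varphi)\le\frac B2\|\psi-\varphi\|^2$. If $\psi$ is also onto, then $D(\psi,\varphi)\ge\frac A2\|\psi-\varphi\|^2$.*

The second lemma describes a maximizer. Part (ii) is a Danskin-type formula, as in Lemma 3.2 of Kim et al. (2025). It serves only to identify the quantity bounded in the theorem.

**Lemma 3.2 (Maximizers).** *Let $u$ maximize $\mathcal J(\nu,\cdot)$ over $\mathbb K^n$, and put $\Gamma(\psi)=\mathcal J(\nu,u)-\mathcal J(\nu,\psi)$.*

*(i) If $u$ is onto, then it is the only maximizer, and every onto $\psi\in\mathbb K^n$ satisfies*

$$
\Gamma(\psi)\ge\tfrac A2\|\psi-u\|^2. \tag{5}
$$

*(ii) If $u$ is the only maximizer, then $\nabla_W\mathcal F(\nu)=v_u$.*

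**Theorem 3.3 (Convergence rate of WDHA).** *Suppose the iterates (3) satisfy (S), and $\|\nu^t\|_\infty\le V$ for $t\le T+1$. Let $\bar\delta^1=\|\varphi^1-u^1\|^2$. If*

$$
\eta\le\frac1B\qquad\text{and}\qquad\tau\le\frac{A^2\eta}{A^2\eta+2V}, \tag{6}
$$

*then*

$$
\frac1T\sum_{t=1}^T\int_\Omega|\nabla_W\mathcal F(\nu^t)|^2\,d\nu^t\ \le\ \frac{\frac{\tau V\bar\delta^1}{A\eta}+\mathcal F(\nu^1)-\mathcal F(\nu^{T+1})}{T\tau/2}. \tag{7}
$$

**Remark 3.4.** (i) Theorem 3.6 of Kim et al. (2025) asserts (7) with $4\bar\delta^1$ in place of $\bar\delta^1$, where their proof defines $\bar\delta^1$ as we do. It requires $\eta<1/B$ and

$$
\tau<\frac{A^2\eta}{A\eta(A\alpha+A+V)+4V\sqrt{4-2A\eta}} .
$$

Since $A\eta\le1$, this denominator exceeds $A^2\eta+2V$. Their step sizes therefore satisfy (6), and their bound follows from (7) with $\mathbb K=\mathbb F_{\alpha,\beta}$.

(ii) Condition (S) cannot be deleted from their theorem or from ours (Appendix B.1). We need it only for the two lemmas, whose counterparts the original proof also relies on.

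(iii) On the cube, (S) is automatic if the natural boundary condition is included in $\mathbb K$ (Appendix B.2).

## 4. Conclusion

The $O(1/T)$ rate of WDHA follows from the curvature of the dual problem and the convexity of the potentials. No regularity of the maximizer as a function of the measure is needed. We have not addressed whether the density bound $V$ follows from the other hypotheses, a question raised by Kim et al. (2025).

# Appendix

## A. Technical Details

### A.1. Proof of Lemma 3.1

By averaging, it suffices to treat $n=1$. Write $x=\nabla\varphi^*(y)$, so that $\varphi(x)+\varphi^*(y)=x\cdot y$. By (1), the terms containing $\nu$ cancel, and

$$
D(\psi,\varphi)=\int_\Omega\big[\psi^*(y)+\psi(x)-x\cdot y\big]\,d\mu(y).
$$

Put $z=\nabla\psi(x)$. Then $x=\nabla\psi^*(z)$ and $\psi(x)=x\cdot z-\psi^*(z)$, so the integrand equals

$$
\psi^*(y)-\psi^*(z)-\nabla\psi^*(z)\cdot(y-z).
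$$

By Section 2.1, this is at most $|y-z|^2/(2\alpha)$. If $\psi$ is onto, then $z\in\Omega$ and it is at least $|y-z|^2/(2\beta)$.

Since $\varphi$ is onto, we may substitute $y=\nabla\varphi(x)$ with $x$ ranging over $\Omega$. Then $y-z=\nabla\varphi(x)-\nabla\psi(x)$, and the new density $\mu(\nabla\varphi)\det D^2\varphi$ lies in $[a\alpha^d,b\beta^d]$. Both bounds follow. ∎

### A.2. Proof of Lemma 3.2

(i) Let $\psi\in\mathbb K^n$. Apply the upper bound of Lemma 3.1 to $u+s(\psi-u)$ and $u$, divide by $s$, and let $s\downarrow0$. This gives $\langle\boldsymbol\nabla\mathcal J(\nu,u),\psi-u\rangle\le0$. Hence $\Gamma(\psi)\ge D(\psi,u)$, and (5) follows from Lemma 3.1.

If $\Gamma(\psi)=0$, then the nonnegative integrand in Section A.1 vanishes almost everywhere, for each component. At an interior point $x$ this forces $\nabla\psi_i(x)=y=\nabla u_i(x)$. Thus $\psi=u$.

(ii) Let $\chi=\nu'-\nu$ for a bounded probability density $\nu'$. Since $\mathcal J$ is affine in the measure,

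$$
\mathcal F(\nu+\varepsilon\chi)-\mathcal F(\nu)-\varepsilon\int_\Omega\Big(\frac{|x|^2}2-\bar u\Big)d\chi
=\sup_{\psi\in\mathbb K^n}\Big\{\varepsilon\int_\Omega(\bar u-\bar\psi)\,d\chi-\Gamma(\psi)\Big\}\ge0 .
$$

By Poincaré's inequality, the integral in braces is at most $C\|\psi-u\|$.

Fix $r>0$. By Arzelà–Ascoli, the set $\{\psi\in\mathbb K^n:\|\psi-u\|=r\}$ is compact in $C^1$ modulo constants. On it, $\Gamma$ is continuous and positive. Convexity of $\Gamma$ then yields $c>0$ with $\Gamma(\psi)\ge c\|\psi-u\|$ whenever $\|\psi-u\|\ge r$. So the supremum is at most $\varepsilon Cr$ once $\varepsilon C\le c$. As $r$ is arbitrary, the first variation of $\mathcal F$ is $|x|^2/2-\bar u$, whose gradient is $v_u$. ∎

### A.3. Proof of Theorem 3.3

Let $G_t=\int_\Omega|v_{u^t}|^2d\nu^t$. By Lemma 3.2, this is the $t$-th summand in (7). Condition (6) gives

$$
A\eta\le1,\qquad \tau<1,\qquad \frac{\tau V}{1-\tau}\le\frac{A^2\eta}2,\qquad \lambda\le\frac A4 .
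$$

We claim that, for $t\le T$ and every onto $\psi\in\mathbb K^n$,

$$
\boxed{\,E_{t+1}(\psi)\le(1-A\eta)\,E_t(\psi)+A\eta\,E_t(u^t)-\frac\tau2\,G_t.\,} \tag{8}
$$

To prove it, drop the index $t$ and mark the next iterates by $+$. Let $\Gamma$ be as in Lemma 3.2.

**Ascent step.** This is the usual three-point estimate for a projected gradient step (cf. Beck, 2017, Theorem 10.16). Put $p=\boldsymbol\nabla\mathcal J(\nu,\varphi)$. The projection satisfies $\langle\varphi+\eta p-\varphi^+,\psi-\varphi^+\rangle\le0$, that is,

$$
\|\psi-\varphi^+\|^2\le\|\psi-\varphi\|^2-\|\varphi^+-\varphi\|^2+2\eta\langle p,\varphi^+-\psi\rangle .
$$

By Lemma 3.1 and $\mathcal J(\nu,\varphi^+)\le\mathcal J(\nu,u)$,

$$
\begin{aligned}
\langle p,\varphi^+-\psi\rangle&=\mathcal J(\nu,\varphi^+)-\mathcal J(\nu,\psi)+D(\varphi^+,\varphi)-D(\psi,\varphi)\\
&\le\Gamma(\psi)+\tfrac B2\|\varphi^+-\varphi\|^2-\tfrac A2\|\psi-\varphi\|^2 .
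\end{aligned}
$$

Combine these and multiply by $\lambda$. Since $B\eta\le1$ and $\lambda\le A/4$,

$$
\lambda\|\psi-\varphi^+\|^2\le(1-A\eta)\,\lambda\|\psi-\varphi\|^2+\frac{A\eta}2\,\Gamma(\psi). \tag{9}
$$

**Descent step.** The point $x-\tau v_\varphi(x)=(1-\tau)x+\tau\nabla\bar\varphi(x)$ lies in $\Omega$. Since $\bar\psi$ lies above its tangent plane at $x$,

$$
\mathcal J(\nu^+,\psi)-\mathcal J(\nu,\psi)\le\frac\tau2\int_\Omega\big(\tau|v_\varphi|^2-2\,v_\psi\cdot v_\varphi\big)\,d\nu .
$$

The integrand equals

$$
-|v_u|^2+|v_u-v_\varphi|^2+\Big[2(v_u-v_\psi)\cdot v_\varphi-(1-\tau)|v_\varphi|^2\Big],
$$

and the bracket is at most $|v_u-v_\psi|^2/(1-\tau)$. Using (2) and then (5), we get

$$
\begin{aligned}
\mathcal J(\nu^+,\psi)&\le\mathcal J(\nu,\psi)-\frac\tau2G+\frac{\tau V}2\|u-\varphi\|^2+\frac{\tau V}{2(1-\tau)}\|u-\psi\|^2\\
&\le\mathcal J(\nu,\psi)-\frac\tau2G+A\eta\,\lambda\|u-\varphi\|^2+\frac{A\eta}2\,\Gamma(\psi).
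\end{aligned} \tag{10}
$$

Because $\Gamma(\psi)=\mathcal J(\nu,u)-\mathcal J(\nu,\psi)$, the sum of (9) and (10) is exactly (8).

**Summation.** Let $M_t=\max_{1\le s\le T+1}E_t(u^s)$. By (8), $M_{t+1}\le M_t-\frac\tau2G_t$, so

$$
\frac\tau2\sum_{t=1}^TG_t\le M_1-M_{T+1}.
$$

At the final time, $M_{T+1}\ge E_{T+1}(u^{T+1})\ge\mathcal F(\nu^{T+1})$. At the initial time, (5) and $\lambda\le A/4$ give, for every $s$,

$$
E_1(u^s)\le\mathcal F(\nu^1)-\tfrac A2\|u^s-u^1\|^2+2\lambda\|u^s-u^1\|^2+2\lambda\bar\delta^1\le\mathcal F(\nu^1)+\frac{\tau V\bar\delta^1}{A\eta}.
$$

Dividing by $T\tau/2$ proves (7). ∎

## B. Additional Details on Condition (S)

Nothing in this appendix is used in the proof above.

### B.1. The Condition Cannot Be Omitted

The lower curvature bound fails on the full class $\mathbb F_{\alpha,\beta}$, whatever $\alpha$ and $\beta$ are. On $\Omega=[0,1]$, the function $\alpha x^2/2+px$ has conjugate zero on $\Omega$ for every $p\ge1$. So $\mathcal J(\nu,\cdot)$ is affine along this ray.

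The theorem itself also fails. The two examples below satisfy the printed hypotheses of Theorem 3.6 of Kim et al. (2025) throughout the run $t\le T+1$, and violate its conclusion.

In both, $n=1$, $\alpha=\beta$, $\mathbb K=\mathbb F_{\beta,\beta}$, and $\Omega\subset\mathbb R^2$ is a filled ellipse with Euclidean projection $\Pi$. The potentials are $\varphi_p=\beta|x|^2/2-p\cdot x$ for $p\in\mathbb R^2$, and $\nabla\varphi_p^*(y)=\Pi((y+p)/\beta)$. If $\nu$ has mean $m$, then $p\mapsto\mathcal J(\nu,\varphi_p)$ has gradient $m-R(p)$, where

$$
R(p)=\int_\Omega\Pi\big((y+p)/\beta\big)\,d\mu(y).
$$

This function of $p$ is strictly concave, because $\Pi$ identifies two points only when they lie on a common normal line. Hence Lemma 3.2(ii) applies. The iteration (3) becomes

$$
p^{t+1}=p^t+\frac{\eta}{|\Omega|}\big(m^t-R(p^t)\big),\qquad v_{\varphi_p}(x)=(1-\beta)x+p .
$$

Along both runs, $(\nabla\varphi_{p^t}^*)_\#\mu$ has a bounded density on $\partial\Omega$. The $\dot{\mathbb H}^1$ gradients therefore exist, by the trace theorem.

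**Example 1: failure with $\alpha=\beta=1$.** Let $\mu$ be uniform on $\Omega=\{x_1^2+x_2^2/h^2\le1\}$, so that $A=B$. Put $N=2000$, $p=Nhe_2$ and $x(y)=\Pi(y+p)$.

The point $x(y)$ lies on the upper boundary, within $Nh$ of $y$. The vector $y+p-x(y)$ is normal there and has length at most $Nh$. As $h\to0$ with $|y_1|<1$ fixed, this normal becomes vertical. Hence $x_1(y)-y_1=o(h)$ and $x_2(y)/h\to\sqrt{1-y_1^2}$. By symmetry and dominated convergence,

$$
R(p)=\Big(\frac8{3\pi}+o(1)\Big)he_2,\qquad\int_\Omega|x(y)-y|^2\,d\mu\le(4+o(1))h^2 .
$$

Let $\nu^1$ be uniform on $R(p)+\Omega/10$, and take $p^1=p$, $V=100A$, $\eta=1/(2A)$ and $\tau=1/N$. These step sizes lie in the range of Remark 3.4(i). Both $\nu^1$ and its translate $\nu^2$ by $-he_2$ are supported in $\Omega$.

The potential $\varphi_p$ is the maximizer at $\nu^1$, so $\bar\delta^1=0$ and $G_1=N^2h^2$. Since $\mathcal J$ depends on $\nu$ only through its mean,

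$$
\mathcal F(\nu^1)=\mathcal J(x_\#\mu,\varphi_p)=\frac12\int_\Omega|x(y)-y|^2\,d\mu,\qquad \mathcal F(\nu^2)\ge\mathcal J(\nu^2,\varphi_0)=0 .
$$

The asserted bound for $T=1$ would give $N^2h^2\le(4+o(1))Nh^2$, which is false for small $h$.

**Example 2: no other constant $\bar\delta^1$ repairs the statement.** Let $\Omega$ be the unit disc and $\mu(y)=(2+y_1)/(2\pi)$, so that $b=3/(2\pi)<1$. By symmetry, $R(se_1)=r_\beta(s)e_1$, where

$$
r_\beta(s)=\int_\Omega\frac{y_1+s}{\max\{\beta,|y+se_1|\}}\,d\mu(y).
$$

This function is continuous in $(\beta,s)\in[0,1]\times\mathbb R$. It increases strictly in $s$ from $-1$ to $1$, and equals $r_0(s)$ for $|s|\ge2$. Since $r_0(0)=1/6$, the zero $s_0$ of $r_0$ is nonzero. For large $s$, set

$$
m_s=\frac{r_0(s)+r_0(-s)}2,\qquad\eta=\frac{4\pi s}{r_0(s)-r_0(-s)},\qquad\beta=\frac1\eta .
$$

Then $B\eta=b<1$. If the mean is held at $m_se_1$, the ascent step exchanges $se_1$ and $-se_1$.

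Take $p^1=se_1$, and let $\nu^1$ be uniform on the disc with center $m_se_1$ and radius $1/s$. The Wasserstein gradient at $\nu^1$ is $g(x)=(1-\beta)x+r_\beta^{-1}(m_s)e_1$. As $s\to\infty$, both $m_s$ and $\beta$ tend to zero, so

$$
\gamma:=\int_\Omega\big(|g|^2-2(1-\beta)\,g\cdot x\big)\,d\nu^1\longrightarrow s_0^2>0 .
$$

Fix $s>2$ such that $\gamma>0$ and $\nu^1$ is supported in the interior of $\Omega$. Put $V=2\|\nu^1\|_\infty$.

Now fix an even $T$ and let $\tau\to0$. By induction, $p^t\to(-1)^{t-1}se_1$, and $\nu^t$ is the image of $\nu^1$ under an affine map $X_t\to\mathrm{id}$. All the printed hypotheses therefore hold for small $\tau$, and $G_t\to\int|g|^2d\nu^1$. The terms $\pm se_1$ cancel in pairs, so $X_{T+1}(x)=x-\tau T(1-\beta)x+o(\tau)$. Consequently,

$$
\mathcal F(\nu^1)-\mathcal F(\nu^{T+1})\le\mathcal J(\nu^1,u^1)-\mathcal J(\nu^{T+1},u^1)=\tau T(1-\beta)\int_\Omega g\cdot x\,d\nu^1+o(\tau).
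$$

In the limit, the asserted bound gives $\gamma\le 8V\bar\delta^1/(A\eta T)$. For any $\bar\delta^1$ independent of $\tau$ and $T$, this fails when $T$ is large.

### B.2. The Cube

Let $\Omega=[0,1]^d$ and $\alpha\le1\le\beta$, and take

$$
\mathbb K=\big\{f\in\mathbb F_{\alpha,\beta}:\ \partial_jf(x)=x_j\text{ whenever }x_j\in\{0,1\},\ j=1,\dots,d\big\}.
$$

This set is convex and contains $|x|^2/2$. For $f\in\mathbb K$, monotonicity of $\partial_jf$ in $x_j$ gives $\nabla f(\Omega)\subseteq\Omega$. Hence $\mathbb K$ is compact by Arzelà–Ascoli, and maximizers exist.

Conversely, let $y\in\Omega$ and $x=\nabla f^*(y)$. If $0<x_j<1$, optimality gives $y_j=\partial_jf(x)$. If $x_j=0$, it gives $0\le y_j\le\partial_jf(x)=0$, and the case $x_j=1$ is symmetric. Thus $y=\nabla f(x)$. Every element of $\mathbb K$ is onto, so (S) holds for every run.
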